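# A Short Proof of the Rate for Kendall's Tau in a Latent High-dimensional Gaussian Vector Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Han, and Park (2020) showed that the Kendall's tau matrix of a latent $d$-dimensional Gaussian vector autoregression converges in the maximum norm at the rate $\sqrt{\log(ed)/n}$. Their estimation and inference theory rests on this theorem. We prove it in about a page from first principles, with explicit constants and without their scaling condition on $(d,n)$. The only special ingredient is that a small shift rarely changes the sign of a variable with bounded density. No mixing coefficient, kernel approximation, or quoted concentration inequality is used. The same ingredient gives short proofs of their results on asymptotic normality and the bootstrap.

**Keywords:** High-dimensional time series; Kendall's tau; Gaussian copula process; Martingale method; Granger causality.

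**JEL Codes:** C14, C32

## 1 Introduction

Sparse estimation of an observed Gaussian vector autoregressive (VAR) process was studied by Han et al. (2015) and Basu and Michailidis (2015), among others. Fan, Han, and Park (2020), hereafter FHP, treated a process that is seen only through unknown increasing transformations:

$$Z_t=AZ_{t-1}+E_t,\qquad X_t=(f_1(Z_{t,1}),\dots,f_d(Z_{t,d}))^\top. \tag{1.1}$$

They estimate $A$ from the Kendall's tau matrix $\widehat T$ of the pairs $(X_t,X_{t+1})$. Their main theorem, Theorem 2.1, bounds the largest entrywise error of $\widehat T$, and their Theorem 2.3 converts this bound into rates for $A$. This paper gives a simpler proof of these results at full strength.

The original proof starts from the geometric $\alpha$-mixing of the process and splits each entry of $\widehat T$ into a linear and a degenerate part. The linear part requires the Bernstein inequality of Merlevède et al. (2009). The degenerate part requires the inequality of Shen et al. (2019), which rests on truncating the kernel, smoothing it, and expanding it in random Fourier features. The resulting errors must then be balanced against $d$ and $n$. The earlier bounds of Fan et al. (2016) and Han (2018) assume $\phi$-mixing, which generally fails in (1.1).

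We work directly with the independent innovations. Each sign in $\widehat T$ compares a later observation with an earlier one. The later one contains an innovation that the earlier one does not, so their difference has a bounded conditional density. A shift therefore changes the sign with probability at most proportional to its size. Since a perturbation of the state dies out geometrically, one innovation moves the conditional mean of an entry of $\widehat T$ by a sub-Gaussian amount of order $1/n$. Multiplying $n$ conditional exponential moments gives the tail bound, and the same estimate controls the bias.

Each device has a history. The martingale method is that of McDiarmid (1989). The closest arguments are those of Djellout et al. (2004) and Dedecker and Fan (2015) for Lipschitz functionals of contracting Markov chains. They do not apply directly, because Kendall's tau is discontinuous. Our symmetrization of unbounded increments is as in Kontorovich (2014). Smoothing by the latest innovation and coupling by resampling are familiar from Ho and Hsing (1996), Hsing and Wu (2004), and Wu (2005). The sign estimate is a conditional form of the $\mathbb P$-Lipschitz property of Dehling and Wendler (2010), which FHP check in their Lemma A.7 and use for moment bounds. Our contribution is to show that its conditional form suffices for the exponential bound.

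Another possible route is the bounded-differences inequality for dependent Gaussian vectors of Roth (2026) and Zou and Vershynin (2026). The latter authors, following Barber and Kolar (2018), derive it from McDiarmid's inequality and Gaussian concentration. Applying it here would also require two-sided eigenvalue bounds for the covariance of a whole trajectory, and a separate bound on the bias. Our proof needs neither those inequalities nor the eigenvalue bounds.

Section 2 states the main theorem and the rates for $A$. Section 3, which the main theorem does not need, treats inference. Section 4 concludes, and the appendix contains all proofs.

We write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_2$ the spectral norm. The subscript $*m$ selects column $m$, and $e_1$ is the first unit vector. The functions sign and sin act entrywise. Throughout, $n\ge3$ and

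$$N=n-1,\qquad \epsilon_n=\sqrt{\log(ed)/N}.$$

## 2 Estimation Method and Asymptotic Properties

### 2.1 The Model

The process (1.1) is stationary with $Z_t\sim \mathcal N(0,\Sigma_0)$. We use the following two assumptions of FHP.

**Assumption M.** (i) $\Sigma_0$ has unit diagonal. (ii) The $E_t$ are i.i.d. $\mathcal N(0,\Sigma_E)$, and the eigenvalues of $\Sigma_E$ lie between constants $0<c_E<C_E<\infty$. (iii) $\|A\|_2\le\rho$ for a constant $\rho\in(0,1)$, each row of $A$ has at most $s\ge1$ nonzero entries, and $\|A\|_\infty\le M$.

**Assumption S.** The functions $f_1,\dots,f_d$ are strictly increasing, and $X_1,\dots,X_n$ are observed.

Everything except $c_E$, $C_E$ and $\rho$ may vary with $n$. Put

$$\kappa_1=\sqrt{\frac{C_E}{c_E(1-\rho^2)}},\qquad K=\frac{\kappa_1}{1-\rho},$$

so that $K\ge\kappa_1\ge1$.

### 2.2 Estimators

Let $Y_i=(X_i^\top,X_{i+1}^\top)^\top$, and let $\widetilde Y_1$ be an independent copy of $Y_1$. Define

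$$\widehat T=\binom N2^{-1}\sum_{1\le i<j\le N}\operatorname{sign}(Y_i-Y_j)\operatorname{sign}(Y_i-Y_j)^\top,\qquad T=\mathbb E\big[\operatorname{sign}(Y_1-\widetilde Y_1)\operatorname{sign}(Y_1-\widetilde Y_1)^\top\big].$$

By the classical arcsine formula (Kruskal, 1958), $\Omega=\sin(\pi T/2)$ is the covariance matrix of $(Z_1^\top,Z_2^\top)^\top$. Its two upper $d\times d$ blocks are $\Sigma_0$ and $\Sigma_1=\Sigma_0A^\top$. Let $\widehat\Sigma_0$ and $\widehat\Sigma_1$ be the corresponding blocks of $\widehat\Omega=\sin(\pi\widehat T/2)$. The estimator of FHP is

$$\widehat A\in\operatorname*{argmin}_{B\in\mathbb R^{d\times d}}\sum_{j,k}|B_{jk}|\quad\text{subject to}\quad\|\widehat\Sigma_0B^\top-\widehat\Sigma_1\|_{\max}\le\lambda. \tag{2.1}$$

### 2.3 Rates of Convergence

**Theorem 2.1.** Under Assumptions M and S, for all $n\ge3$, $d\ge1$ and $x>0$,

$$\mathbb P\Big(\|\widehat T-T\|_{\max}\ge x+\frac{6K}N\Big)\le8d^2\exp\Big(-\frac{Nx^2}{600K^2}\Big). \tag{2.2}$$

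In particular, $\|\widehat T-T\|_{\max}=O_{\mathbb P}(\epsilon_n)$ and

$$\mathbb P\big(\|\widehat T-T\|_{\max}\ge56K\epsilon_n\big)\le8e^{-4}d^{-2}. \tag{2.3}$$

**Remark 2.2.** Theorem 2.1 of FHP asserts, for large $n$ and under their scaling Assumption E, that

$$\mathbb P\Big(\|\widehat T-T\|_{\max}\ge2z+\frac1{n-2}\Big)\le16e^{-4}d^{-2}+K_2(Nd)^{-2}$$

whenever $z$ is at least $Q\epsilon_n$ plus six nonnegative terms. Here $K_2$ is a positive constant, and $Q$ may depend on $\kappa_1$, on $\kappa_2=-\log\rho$, and on the constant in Assumption E. Inequality (2.3) implies this statement with $Q=28\kappa_1/(1-e^{-\kappa_2})$. The six terms, the constant $K_2$, Assumption E, and the restriction to large $n$ can all be dropped.

**Theorem 2.3.** Let Assumptions M and S hold and let $\lambda\ge28\pi K(M+1)\epsilon_n$. With probability at least $1-8e^{-4}d^{-2}$, problem (2.1) is feasible and

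$$\|\widehat A-A\|_{\max}<2\|\Sigma_0^{-1}\|_\infty\lambda,\qquad\|\widehat A-A\|_\infty<4s\|\Sigma_0^{-1}\|_\infty\lambda.$$

Whether or not $d$ diverges, the two errors are $O_{\mathbb P}(\|\Sigma_0^{-1}\|_\infty\lambda)$ and $O_{\mathbb P}(s\|\Sigma_0^{-1}\|_\infty\lambda)$.

With $Q$ as above, this covers every $\lambda\ge\frac\pi2(M+1)\{2z+1/(n-2)\}$, which is the range in Theorem 2.3 of FHP.

## 3 Inference on Granger Causality

### 3.1 The De-biased Estimator and its Asymptotic Normality

Let $d\ge2$ and fix $m_0\in[d]$. Write $\beta$ and $\widehat\beta$ for row $m_0$ of $A$ and of $\widehat A$, viewed as columns. The parameter of interest is $\theta=\beta_1$, and Granger non-causality is the hypothesis $\theta=0$. Let $\widehat\beta(x)$ be $\widehat\beta$ with its first entry replaced by $x$.

Let $w=\Sigma_0^{-1}e_1$ have $s_w$ nonzero entries, and put $\bar s=\max\{s,s_w\}$. Let $\widehat w$ minimize $\|v\|_1$ subject to $\|\widehat\Sigma_0v-e_1\|_\infty\le\lambda'$. Following Neykov et al. (2018), FHP define

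$$\widetilde\theta=-\frac{\widehat w^\top\{\widehat\Sigma_0\widehat\beta(0)-\widehat\Sigma_{1,*m_0}\}}{\widehat w^\top\widehat\Sigma_0e_1},\qquad\sigma_n^2=N\operatorname{Var}\big\{w^\top(\widehat\Sigma_0\beta-\widehat\Sigma_{1,*m_0})\big\}.$$

**Theorem 3.1** (Theorems 3.1 and 3.2 of FHP)**.** Let Assumptions M and S hold with $M=O(1)$, $\|\Sigma_0^{-1}\|_\infty=O(1)$ and $\bar s\log d=o(\sqrt n)$. Let $\lambda$ and $\lambda'$ be $O(\epsilon_n)$ and at least $C\epsilon_n$, for a large enough constant $C$. Then $\widetilde\theta-\theta=o_{\mathbb P}(1)$. If also $\liminf\sigma_n>0$, then $\sqrt N(\widetilde\theta-\theta)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$.

### 3.2 Bootstrap Estimation of the Variance

Arrange $Y_1,\dots,Y_N$ on a circle. Draw $b$ blocks of $\ell$ consecutive points, independently and uniformly, where $b$ is the integer nearest to $N/\ell$. Stars denote statistics of the resample and moments conditional on the data. Set

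$$\widehat\sigma_n^{2}=b\ell\operatorname{Var}^*\big[\widehat w^\top\{\widehat\Sigma_0^*\widehat\beta(0)-\widehat\Sigma^*_{1,*m_0}\}\big].$$

**Theorem 3.2** (Theorem 3.3 of FHP)**.** Add to the conditions of Theorem 3.1 that $\ell\to\infty$, $\ell^2=o(n)$ and $\bar s^2\log d=o(\sqrt n)$. If $\theta=0$, then $\widehat\sigma_n^{2}-\sigma_n^2=o_{\mathbb P}(1)$.

Consequently, the test that compares $\sqrt N\,\widetilde\theta/\widehat\sigma_n$ with normal quantiles has the correct asymptotic size.

## 4 Concluding Remarks

The proof of Theorem 2.1 uses $c_E$ only as a lower bound for the diagonal entries of $\Sigma_E$. The bound on Kendall's tau therefore remains valid when the innovation covariance is singular, provided its diagonal is bounded below. The method does rely on the autoregressive structure, so it does not replace the inequality of Shen et al. (2019) for general mixing sequences. We have not treated the VAR($p$) extension in Section 5 of FHP.

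## A Proofs

### A.1 Proofs in Section 2

#### A.1.1 Notation

Let $U_i=(Z_i^\top,Z_{i+1}^\top)^\top$. For $k,m\in[2d]$ and $x,y\in\mathbb R^{2d}$, put

$$h_{km}(x,y)=\operatorname{sign}(x_k-y_k)\operatorname{sign}(x_m-y_m),\qquad|x|_{km}=(|x_k|+|x_m|)/\sqrt{c_E}.$$

By Assumption S, $\widehat T_{km}$ is the average of $h_{km}(U_i,U_j)$ over $1\le i<j\le N$.

Let $B_r$ be the $2d\times d$ matrix with upper block $A^r$ and lower block $A^{r+1}$, where negative powers are read as zero. If we add $\delta$ to $Z_t$ and keep the earlier states and later innovations, then every $U_i$ changes by $B_{i-t}\delta$.

Both $\Sigma_E$ and $\Sigma_0=\sum_{r\ge0}A^r\Sigma_E(A^r)^\top$ have spectral norm at most $c_E\kappa_1^2$. Hence, if $\delta$ is the difference of two independent copies of $Z_1$ or of $E_1$, each coordinate of $A^r\delta/\sqrt{c_E}$ is centered Gaussian with

$$\text{standard deviation at most }\sqrt2\,\kappa_1\rho^r. \tag{A.1}$$

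#### A.1.2 Proof of Theorem 2.1

Fix $k,m$ and write $h=h_{km}$. Step 1 bounds the bias, and Steps 2 and 3 bound the fluctuation. The only auxiliary result is the sign estimate, Lemma A.1 in Section A.1.4.

**Step 1.** Let $\{Z_j'\}$ be i.i.d. $\mathcal N(0,\Sigma_0)$ and independent of the process. For $r\ge0$, restarting the recursion from $Z_j'$ at time $j-r$ turns $U_j$ into

$$U_j^{(r)}=U_j+B_r(Z_j'-Z_{j-r}).$$

This vector has the law of $U_j$ and depends only on $Z_j',E_{j-r+1},\dots,E_{j+1}$. By (A.1),

$$\mathbb E|U_j^{(r)}-U_j|_{km}\le3\kappa_1\rho^r. \tag{A.2}$$

For $i<j$, take $r=j-i-1$. Then $U_j^{(r)}$ is independent of $U_i$, so $\mathbb Eh(U_i,U_j^{(r)})=T_{km}$. If $r\ge1$, the shift $U_j^{(r)}-U_j$ does not involve $(E_j,E_{j+1})$, so Lemma A.1 and (A.2) give

$$|\mathbb Eh(U_i,U_j)-T_{km}|\le3\kappa_1\rho^{j-i-1}.$$

This also holds for $r=0$, since the left side is at most 2. Summing over $j>i$ and then over the $N-1$ values of $i$ yields

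$$|\mathbb E\widehat T_{km}-T_{km}|\le6K/N. \tag{A.3}$$

**Step 2.** The statistic $\widehat T_{km}$ is a function of the independent vectors $\xi_1=Z_1,\ \xi_2=E_2,\dots,\xi_n=E_n$. Fix $t\in[n]$ and the values of $\xi_1,\dots,\xi_{t-1}$. Let $F(\xi)$ be the mean of $\widehat T_{km}$ over $\xi_{t+1},\dots,\xi_n$ when $\xi_t=\xi$. Replacing $\xi$ by $\xi+\delta$ affects the terms $h(U_i,U_j)$, $i<j$, as follows.

- A term with $j\le t-2$ does not change.
- There are at most $2(N-1)$ terms with $j\in\{t-1,t\}$, and each changes by at most 2.
- If $j>t$, then $E_j$ and $E_{j+1}$ are integrated out. By Lemma A.1, the mean of the term changes by at most $|B_{i-t}\delta|_{km}+|B_{j-t}\delta|_{km}$.

Each index belongs to $N-1$ of the $N(N-1)/2$ pairs. Therefore

$$|F(\xi+\delta)-F(\xi)|\le\frac2N\Big(4+\sum_{i=1}^N|B_{i-t}\delta|_{km}\Big). \tag{A.4}$$

**Step 3.** Let $\xi_t'$ be an independent copy of $\xi_t$, and take $\xi=\xi_t'$ and $\delta=\xi_t-\xi_t'$. The right side of (A.4) is then a finite sum $\sum_\nu a_\nu|G_\nu|$ with nonrandom weights $a_\nu>0$. Here $G_0=1$, and the other $G_\nu$ are standard normal, possibly dependent. Each power of $A$ occurs at most once for coordinate $k$ and once for coordinate $m$. So (A.1) gives

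$$a:=\sum_\nu a_\nu\le\frac2N\big(4+2\sqrt2K\big)\le\frac{14K}N.$$

For $u\in\mathbb R$, use Jensen's inequality, the symmetry of $F(\xi_t)-F(\xi_t')$, and then (A.4) with the convexity of $\cosh$:

$$\mathbb Ee^{u\{F(\xi_t)-\mathbb EF(\xi_t)\}}\le\mathbb Ee^{u\{F(\xi_t)-F(\xi_t')\}}=\mathbb E\cosh\big(u\{F(\xi_t)-F(\xi_t')\}\big)\le\sum_\nu\frac{a_\nu}a\,\mathbb E\cosh(uaG_\nu)\le e^{u^2a^2/2}.$$

This bounds the conditional exponential moment of the $t$-th increment of the martingale $\mathbb E(\widehat T_{km}\mid\xi_1,\dots,\xi_t)$. Apply it for $t=n,\dots,1$. Since $n\le3N/2$,

$$\mathbb Ee^{u(\widehat T_{km}-\mathbb E\widehat T_{km})}\le e^{98nK^2u^2/N^2}\le e^{150K^2u^2/N}.$$

Markov's inequality with $u=\pm Nx/(300K^2)$, together with (A.3), now gives

$$\mathbb P\big(|\widehat T_{km}-T_{km}|\ge x+6K/N\big)\le2e^{-Nx^2/(600K^2)}. \tag{A.5}$$

A union bound over the $4d^2$ entries proves (2.2). Taking $x=50K\epsilon_n$ and using $1/N\le\epsilon_n$ proves (2.3). Larger multiples of $\epsilon_n$ give the $O_{\mathbb P}$ statement. □

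#### A.1.3 Proof of Theorem 2.3

This is the standard argument of Cai et al. (2011) and Han et al. (2015). Put $\eta=\|\widehat\Omega-\Omega\|_{\max}\le\frac\pi2\|\widehat T-T\|_{\max}$. Outside the event in (2.3), we have $(M+1)\eta<\lambda$.

Problem (2.1) separates by rows. Let $\beta$ and $\widehat\beta$ be row $m$ of $A$ and of $\widehat A$. Since $\Sigma_0\beta=\Sigma_{1,*m}$, we have $\|\widehat\Sigma_0\beta-\widehat\Sigma_{1,*m}\|_\infty\le(M+1)\eta$. Thus $\beta$ is feasible and $\|\widehat\beta\|_1\le\|\beta\|_1\le M$. The identity

$$\Sigma_0(\widehat\beta-\beta)=(\widehat\Sigma_0\widehat\beta-\widehat\Sigma_{1,*m})+(\Sigma_0-\widehat\Sigma_0)\widehat\beta+(\widehat\Sigma_1-\Sigma_1)_{*m}$$

gives $\|\Sigma_0(\widehat\beta-\beta)\|_\infty<2\lambda$, which proves the first bound.

Let $J$ be the support of $\beta$. From $\|\widehat\beta\|_1\le\|\beta\|_1$ we get $\|\widehat\beta_{J^c}\|_1\le\|(\widehat\beta-\beta)_J\|_1$. Hence $\|\widehat\beta-\beta\|_1\le2s\|\widehat\beta-\beta\|_\infty$, which proves the second bound.

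The $O_{\mathbb P}$ statements follow if $d\to\infty$. If $d$ is bounded, then $\|\widehat\Sigma_0^{-1}\|_\infty=O_{\mathbb P}(1)$, because $\eta=O_{\mathbb P}(\epsilon_n)$ and the eigenvalues of $\Sigma_0$ are at least $c_E$. In that case the statements follow from $\|\widehat\Sigma_0(\widehat\beta-\beta)\|_\infty\le\lambda+(M+1)\eta=O_{\mathbb P}(\lambda)$ and $\|\Sigma_0^{-1}\|_\infty\ge1$. Passing to subsequences covers general $d$. □

#### A.1.4 Technical lemma used in Section 2

**Lemma A.1.** Let $i<j$, and let $\mathbb E_j$ integrate over $(E_j,E_{j+1})$ with the values of $\{Z_t\}_{t<j}$ fixed arbitrarily. For all $x,y\in\mathbb R^{2d}$,

$$\mathbb E_j\big|h_{km}(U_i+x,U_j+y)-h_{km}(U_i,U_j)\big|\le|x|_{km}+|y|_{km}.$$

*Proof.* The vector $Z_j-Z_i$ is $E_j$ plus a constant, and $Z_{j+1}-Z_{i+1}$ is $E_{j+1}$ plus an affine function of $E_j$. So each coordinate $G$ of $U_j-U_i$ is Gaussian with variance at least $c_E$, and its density is at most $1/(2\sqrt{c_E})$. For any real $c$,

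$$\mathbb E_j|\operatorname{sign}(G+c)-\operatorname{sign}(G)|=2\,\mathbb P_j(G\text{ lies between }0\text{ and }-c)\le|c|/\sqrt{c_E}.$$

Apply this to coordinates $k$ and $m$, with $c=y_k-x_k$ and $c=y_m-x_m$. A product of two signs changes by at most the sum of the changes in its factors. □

### A.2 Proofs in Section 3

We keep the outline of FHP: de-bias, linearize the sine, and take the Hoeffding projection. Their mixing estimates are replaced by the restarted vectors of Section A.1.2.

#### A.2.1 Notation and a linear approximation

Put $R=\widehat\Sigma_0\beta-\widehat\Sigma_{1,*m_0}$ and $S=w^\top R$. Then $S=\sum_{k,m}c_{km}(\widehat\Omega_{km}-\Omega_{km})$, with nonrandom coefficients satisfying $\sum|c_{km}|=\|w\|_1(\|\beta\|_1+1)=O(1)$. Define

$$H=\frac\pi2\sum_{k,m}c_{km}\cos\Big(\frac\pi2T_{km}\Big)(h_{km}-T_{km}),\qquad g(x)=\mathbb EH(x,U_1).$$

The kernel $H$ is symmetric and bounded uniformly in $n$, and $\mathbb Eg(U_1)=0$.

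Let $q=O(\log n)$ be the least integer with $\rho^q\le n^{-2}$. Put $V_i=U_i^{(q)}$ and $g_i=g(V_i)$. The sequence $\{V_i\}$ is stationary and $q$-dependent, meaning that groups of its terms more than $q$ apart are independent. Lemma A.1, (A.2) and the boundedness of $H$ give

$$\mathbb E\{H(U_i,U_j)-H(V_i,V_j)\}^2=O(n^{-2}) \tag{A.6}$$

uniformly in $i,j$. For $i=j$ the difference is zero.

By (A.5), $\mathbb E(\widehat T_{km}-T_{km})^4=O(n^{-2})$ uniformly in $k,m$. Taylor's formula, Minkowski's inequality and (A.6) show that $S$ differs from $\binom N2^{-1}\sum_{i<j}H(V_i,V_j)$ by $O(1/n)$ in $L^2$.

Let $D_{ij}=H(V_i,V_j)-g_i-g_j$. If one of the four indices $i,j,i',j'$ is more than $q$ away from the other three, integrating out its variable shows that $\mathbb ED_{ij}D_{i'j'}=0$. Only $O(n^2q^2)$ quadruples remain. Hence

$$\mathbb E\Big(\sqrt NS-\frac2{\sqrt N}\sum_{i=1}^Ng_i\Big)^2=O(q^2/n)=o(1). \tag{A.7}$$

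The coordinates of $U_1$ have variance $1\ge c_E$, so the calculation in Lemma A.1 also gives $|g(x)-g(y)|\le\frac\pi2\sum|c_{km}|\,|x-y|_{km}$. For $i<j\le i+q$, replace $V_i$ and $V_j$ by the independent vectors $U_i$ and $U_j^{(j-i-1)}$. By (A.2),

$$|\mathbb Eg_ig_j|=O(\rho^{j-i}). \tag{A.8}$$

For $j>i+q$ the covariance vanishes. Put $v_L=\operatorname{Var}(L^{-1/2}\sum_{i=1}^Lg_i)$. Then (A.7) and (A.8) imply, uniformly in $1\le L\le N$,

$$v_L=O(1),\qquad v_L-v_N=O(1/L),\qquad\sigma_n^2=4v_N+o(1). \tag{A.9}$$

#### A.2.2 Proof of Theorem 3.1

Theorem 2.1 gives $\|R\|_\infty=O_{\mathbb P}(\epsilon_n)$, and Theorem 2.3 gives $\|\widehat\beta-\beta\|_1=O_{\mathbb P}(s\epsilon_n)$. The proof of Theorem 2.3, with $e_1$ in place of both $\Sigma_{1,*m}$ and $\widehat\Sigma_{1,*m}$, also gives $\|\widehat w-w\|_1=O_{\mathbb P}(s_w\epsilon_n)$. Since $\widehat\beta(\theta)-\beta$ has first entry zero,

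$$\begin{aligned}(\widehat w^\top\widehat\Sigma_0e_1)(\widetilde\theta-\theta)&=-S-(\widehat w-w)^\top R-(\widehat\Sigma_0\widehat w-e_1)^\top\{\widehat\beta(\theta)-\beta\}\\&=-S+O_{\mathbb P}(\bar s\epsilon_n^2)=-S+o_{\mathbb P}(n^{-1/2}).\end{aligned}$$

Moreover, $|\widehat w^\top\widehat\Sigma_0e_1-1|\le\lambda'=o(1)$, and $S=O_{\mathbb P}(n^{-1/2})$ by (A.7) and (A.9). This proves consistency.

For normality we use Bernstein's blocking. Split $[N]$ into blocks of length $\lceil n^{1/3}\rceil$ separated by gaps of length $q$, with the last piece possibly shorter. By (A.8), the sum of the $g_i$ over all gaps has variance $O(n^{2/3}q)=o(n)$. The block sums are independent, centered, and bounded by $O(n^{1/3})$. Their total variance is $N\{v_N+o(1)\}$, and $\liminf v_N>0$ by (A.9). Lindeberg's theorem gives $(Nv_N)^{-1/2}\sum_ig_i\to \mathcal N(0,1)$ in distribution. Now apply (A.7) and (A.9). □

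#### A.2.3 Proof of Theorem 3.2

Let $U_i^*$ be the latent vectors of the resample, and let $\operatorname{sd}^*$ denote the bootstrap standard deviation.

**Step 1.** For a symmetric kernel $\psi$ bounded by a constant, put $\widehat\psi(x)=N^{-1}\sum_j\psi(x,U_j)$ and $\bar\psi=N^{-1}\sum_i\widehat\psi(U_i)$. Then

$$\binom{b\ell}2^{-1}\sum_{i<j}\psi(U_i^*,U_j^*)=\bar\psi+\frac2{b\ell}\sum_{i=1}^{b\ell}\{\widehat\psi(U_i^*)-\bar\psi\}+\Delta,\qquad\mathbb E^*\Delta^2=O(b^{-2}). \tag{A.10}$$

To see this, note that pairs within one block make up a fraction at most $1/b$ of all pairs. The average over the other pairs is a U-statistic of the $b$ i.i.d. blocks. Each $U_i^*$ is uniform on the sample, so the mean and linear projection of this U-statistic are the terms displayed. What remains is an average of $\binom b2$ bounded, centered, uncorrelated terms.

The linear term in (A.10) is an average of $b$ bounded, centered i.i.d. variables, and $\Delta$ is bounded. Both therefore have fourth moment $O(b^{-2})$. Taking $\psi=h_{km}$, for which $\bar\psi=(1-1/N)\widehat T_{km}$, gives

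$$\mathbb E^*(\widehat T^*_{km}-\widehat T_{km})^4=O(b^{-2}), \tag{A.11}$$

uniformly in $k,m$ and the data.

**Step 2.** We have $\widehat\sigma_n=\sqrt{b\ell}\operatorname{sd}^*(\sum\widehat c_{km}\widehat\Omega^*_{km})$, where the $\widehat c_{km}$ are formed from $\widehat w$ and $\widehat\beta(0)$ in place of $w$ and $\beta$. Since $\theta=0$, we have $\sum|\widehat c_{km}-c_{km}|=O_{\mathbb P}(\bar s\epsilon_n)$. We make three replacements and bound their effect on $\widehat\sigma_n$ by the triangle inequality for $\operatorname{sd}^*$.

First, replace $\widehat c_{km}$ by $c_{km}$. By (A.11), $\operatorname{sd}^*(\widehat\Omega^*_{km})=O(b^{-1/2})$. The effect is thus $O_{\mathbb P}(\sqrt\ell\,\bar s\epsilon_n)=o_{\mathbb P}(1)$.

Second, linearize the sine at $T_{km}$, apply (A.10) with $\psi=H$, and drop both remainders. By (A.11), the effect is at most

$$O(\sqrt n)\Big\{b^{-1}+\sum|c_{km}|(\widehat T_{km}-T_{km})^2\Big\}=O_{\mathbb P}(\ell/\sqrt n)=o_{\mathbb P}(1).$$

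As the blocks are i.i.d., we are left with $2\operatorname{sd}^*\{\ell^{-1/2}\sum_{i=1}^\ell\widehat H(U_i^*)\}$.

Third, replace the sample values $\widehat H(U_i)$ by $g_i$. By (A.6), their difference is $N^{-1}\sum_j\{H(V_i,V_j)-g_i\}$ up to $O(1/n)$ in $L^2$. Terms $j$ and $j'$ of this sum are orthogonal when $j$ is more than $q$ away from both $i$ and $j'$. Hence $\mathbb E\{\widehat H(U_i)-g_i\}^2=O(q/n)$, and the effect is at most

$$2\sqrt\ell\,\Big[\frac1N\sum_i\{\widehat H(U_i)-g_i\}^2\Big]^{1/2}=O_{\mathbb P}\big(\sqrt{\ell q/n}\big)=o_{\mathbb P}(1).$$

**Step 3.** Put $W_i=\ell^{-1/2}(g_i+\dots+g_{i+\ell-1})$. Step 2 shows that $\widehat\sigma_n=2\sqrt{\widehat v}+o_{\mathbb P}(1)$, where the bootstrap variance $\widehat v$ of one normalized block of the $g_i$ satisfies

$$\widehat v=\frac1N\sum_{i=1}^NW_i^2-\ell\Big(\frac1N\sum_{i=1}^Ng_i\Big)^2+O(\ell^2/n).$$

The last term accounts for the fewer than $\ell$ blocks that wrap around the circle. The subtracted term has mean $\ell v_N/N=o(1)$, and the first term has mean $v_\ell$. Since $W_i^2=O(\ell)$ and $v_\ell=O(1)$, we have $\mathbb EW_i^4=O(\ell)$. The $W_i$ are $(\ell+q)$-dependent, so the first term has variance $O\{\ell(\ell+q)/n\}=o(1)$. Thus $\widehat v=v_\ell+o_{\mathbb P}(1)$, and (A.9) with $\ell\to\infty$ completes the proof. □
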